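# Rows, Not Walks: A Short Proof of the $\Theta(K^2\log K)$ Sample Complexity of State Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Structure, Not Size* (Anonymous, n.d.) states that exact recovery of a $K$-state permutation automaton from uniformly random labeled sequences takes $\Theta(K^2\log K)$ transitions, whatever the sequence length. We give a short proof that uses no outside result. For the lower bound we follow one quantity, the product over states of $1/(1+\text{the number of symbols not yet tried there})$. Each observation multiplies its expectation by at most $1+1/K$, wherever the walk is. For the upper bound we cut the data into blocks of two or three symbols and take a union bound. The original mixing lemma, visit counts, Chernoff bounds and second-moment argument are not needed. The lower bound also becomes stronger: it is non-asymptotic, holds at every length, and makes the success probability exponentially small. For random targets the original upper bound needs two qualifications, and we prove that both are necessary.

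**Keywords:** sample complexity, state tracking, permutation automata, coupon collecting, potential functions

## 1. Introduction

A learner that watches an automaton run sees one cell of its transition table at each step. With $K$ states and $K$ symbols the table has $K^2$ cells, so coupon collecting suggests that exact recovery costs about $K^2\log K$ observations. Anonymous (n.d.), henceforth the source paper, states this rate in its Theorems 1 and 2 and uses it as the baseline for gradient-trained state-space models.

The difficulty is that the coupons are dependent, because each observation determines the row of the next. The source paper approaches this through the walk on the states. It computes the walk's marginals, conditions on the walk, and shows that the visit counts concentrate.

We show that the walk need not be analyzed. The only randomness required of the data is that each new symbol is uniform given the past.

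**Contributions.**

- **An upper bound by blocks (Theorem 1).** From any state, a short word leads to any given cell. This gives the source paper's constant $4/(1-1/T)$ for groups and an absolute constant for random automata.

- **A lower bound by one expectation (Theorem 2).** After $m$ transitions, the success probability of any learner on a uniformly random target is at most $(2/(K+1))^K e^{m/K}$. For every fixed target, the same number bounds the probability that the data determine it.

- **The range of validity (Proposition 4).** For random targets the upper bound is false at sequence length two. At every length it is false on a small set of automata. The source paper does not state these exceptions.

We treat the sample-complexity theorem only. The source paper's results on hidden width and gradient descent are separate.

## 2. Setup

**The learning problem.** The state set $Q$ and the alphabet $\Sigma$ both have size $K\ge2$, and $s_0\in Q$ is a fixed start state. The class $\mathcal H$ consists of all tables $\delta:Q\times\Sigma\to Q$ in which every column $\delta(\cdot,g)$ is a permutation. Rows are indexed by states. A *group* automaton is the multiplication table $\delta(s,g)=sg$ of a group of order $K$. A *random* automaton is a uniform element of $\mathcal H$, so its columns are independent uniform permutations. Logarithms are natural.

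**Data.** The learner receives $n$ words of length $T$. Each is run from $s_0$ and labeled by its states $s_t=\delta(s_{t-1},x_t)$, giving $m=nT$ transitions in all. We list the transitions in order, one word after another. A cell $(s,g)$ is *seen* once symbol $g$ has been read in state $s$.

Let $V\subseteq\mathcal H$ be the set of tables that agree with the target $\delta$ on all seen cells. These are exactly the empirical risk minimizers. Thus all of them recover $\delta$ if and only if $V=\{\delta\}$, and in that case they track the state at every length.

**Standing assumptions.** As in the source paper:

(A1) *Realizability.* The target belongs to $\mathcal H$. The upper bound concerns the group and random families.

(A2) *Uniform passive sampling.* The $m$ symbols are uniform on $\Sigma$, independent of one another and of the target.

## 3. Exact recovery takes $\Theta(K^2\log K)$ transitions

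**Theorem 1 (Upper bound)** *Assume (A1) and (A2). In each of the two cases below, for every $\eta\in(0,1)$ and every $m\ge CK^2\log(K/\eta)$, we have $V=\{\delta\}$ with probability at least $1-\eta$ over the sample.*

*(a) The target is any group automaton, $T\ge2$, and $C=4/(1-1/T)$.*

*(b) The target lies outside a fixed set containing at most a fraction $2Ke^{-K/75}$ of $\mathcal H$, $T\ge3$, and $C=100$.*

*In particular, taking $\eta=1/K$, both group and random automata are recovered with high probability from $O(K^2\log K)$ transitions.*

**Proof sketch (full proof in Appendix B).** In a group, the word $(r^{-1}s,\,g)$ read from state $r$ reveals the cell $(s,g)$. So each block of two symbols reveals that cell with probability at least $1/K^2$, whatever came before. A union bound over the cells finishes the proof. In a typical random automaton, the successors of $r$ and the predecessors of $s$ each make up at least $55\%$ of the states. They therefore overlap, and blocks of three symbols work in the same way. ■

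**Theorem 2 (Lower bound)** *Assume (A2), let $T\ge1$ be arbitrary, and put*
$$\beta=\Big(\frac{2}{K+1}\Big)^{K}e^{m/K}.$$

*(a) For every target $\delta\in\mathcal H$,*
$$\Pr[V=\{\delta\}]\le\mathbb E\big[1/|V|\big]\le\beta .$$

*(b) Every learner, randomized or not, recovers a random automaton with probability at most $\beta$.*

*Hence success probability $p>0$, whether on average over $\mathcal H$ or for every target in $\mathcal H$, requires*
$$m\ \ge\ K^2\log\frac{K+1}{2}-K\log\frac1p .$$
*If $m\le(1-\epsilon)K^2\log K$, then $\beta\le(2K^{-\epsilon})^K$.*

**Proof sketch (full proof in Appendix C).** Let $u_s$ be the number of unseen cells in row $s$, and let $Z=\prod_s(u_s+1)^{-1}$. A step in a row with $u\ge1$ unseen cells multiplies $Z$ by $1+1/u$ with probability $u/K$, and otherwise leaves it unchanged. The mean factor is $1+1/K$, regardless of the row. Counting the ways to complete the columns gives $1/|V|\le2^KZ$. For a uniform target, no learner does better than guessing within $V$. ■

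Together the theorems give the rate $\Theta(K^2\log K)$, with constants bounded independently of $T$. Part (a) of Theorem 2 applies in particular to every group, including the instance $\mathbb Z_K$ used in the source paper. The rate of empirical risk minimization over $\mathcal H$ is therefore the same for both families. Appendix C also gives the lower bound for learners that output an exact predictor in place of a table.

**Corollary 3 (Choosing the state does not remove the logarithm)** *Theorem 2 remains true if the learner may adaptively choose the current state before each uniform symbol is drawn.*

**Proof.** Once the learner's coins are fixed, the row of each observation is a function of the earlier observations. Appendix C uses no other property of the rows. ■

## 4. The qualifications on random targets are necessary

Theorem 1(b) excludes a small set of targets and the length $T=2$. Neither exclusion can be dropped.

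**Proposition 4** *Let $K\ge3$ and draw a random automaton.*

*(a) With probability at least $K^{-K}$, no sample of any size or sequence length determines it.*

*(b) With probability tending to one as $K\to\infty$, no sample with $T=2$ determines it.*

In both cases two rows are never observed, and exchanging them gives a second consistent table (Appendix D). By part (a), a guarantee for *every* $\eta$ must be read as in Theorem 1(b), with the probability taken over the sample for a typical target. At $T=1$ the source paper's factor $1/(1-1/T)$ is infinite, so there is nothing to prove.

## 5. Related work

**The original proof.** The closest work is the source paper, and we know of no other proof of its theorem. We take from it the reduction to covering the table and the observation that two unseen entries of a column can be swapped. Its Appendices A to C then use a mixing lemma, conditioning on the state walk, two Chernoff bounds, Jensen's inequality and Chebyshev's inequality. The Chernoff estimates require $T$ to be small relative to $K$.

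Two steps of that argument are also incorrect as written. First, it treats the symbols as independent and uniform given the state walk. In a group the walk determines them, since $x_t=s_{t-1}^{-1}s_t$. Second, it asserts that a random automaton mixes exactly in one step. From a fixed state, one step typically reaches only about $(1-1/e)K$ states. We avoid the first step by conditioning only on the past, and Lemma 5 replaces the second.

**Coupon collecting and cover times.** Cutting a trajectory into blocks, each with a fixed chance of success, is a standard way to bound hitting and cover times (see Aldous and Fill, 2002). Lemma 5 is a routine occupancy estimate. Martingale methods for coupon collecting go back at least to Sen (1979). For a single collector missing $u$ of $K$ coupons, a draw multiplies the expected $j$th falling factorial of $u$ by $1-j/K$. Our factor $1/(u+1)$ is the case $j=-1$ of this classical identity, valid while $u\ge1$.

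Benjamini, Gurel-Gurevich and Morris (2013) show that covering the vertices of a bounded-degree graph in linear time is exponentially unlikely. They sum local submartingales, each of which moves only when the walk is near its vertex. Our product over rows follows the same principle in an easier setting. The step specific to this paper is to use that product to bound the number of consistent permutation tables.

**Learning automata and Markov chains.** Angluin and Chen (2015) learn random automata from uniform strings labeled by their final state. Giapitzakis et al. (2025) prove statistical-query hardness for semiautomata. Those observation models differ from the present one, where every state is shown. Coupon-collector lower bounds for inference from a Markov trajectory appear in Hsu, Kontorovich and Szepesvári (2015). The set $V$ is the version space of Mitchell (1982), and bounding a learner's success by $1/|V|$ under a uniform prior is standard.

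## 6. Limitations

**Constants.** As in the source paper, the bounds match in order only. We recover its lower constant $1$ for all targets and its upper constant $4/(1-1/T)$ for groups. Its proof, though not its theorem, also asserts the latter value for random automata, on the basis of the incorrect mixing claim. For that family we prove only $C=100$, which we have not optimized. The bound $2Ke^{-K/75}$ on the exceptional fraction is informative only for $K$ above about $520$.

**Fixed targets.** A lower bound for arbitrary learners must range over targets, since a learner that always outputs $\mathbb Z_K$ needs no data for that target. This is why Theorem 2 has two parts. We make no claim about learners that are promised a group.

## 7. Conclusion

The $\Theta(K^2\log K)$ rate follows from two local facts. Every cell can be reached by a short word from every state. And a uniform symbol increases the potential $Z$ by a mean factor of at most $1+1/K$, in whichever row it falls. Neither fact depends on the position of the walk, which explains why the rate does not depend on the sequence length.

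## Appendix A. Successors and predecessors in a random automaton

Write $\mathrm{Out}(s)=\{\delta(s,g):g\in\Sigma\}$ and $\mathrm{In}(s)=\{q:\delta(q,g)=s\text{ for some }g\}$. Call $\delta$ *spread* if all $2K$ of these sets have at least $0.55K$ elements.

**Lemma 5** *A random automaton is spread with probability at least $1-2Ke^{-K/75}$.*

**Proof.** The columns are independent uniform permutations, and so are their inverses. Each of the $2K$ sets is therefore the set of values of $K$ independent uniform draws from $Q$.

Let $M$ be the set of states missed by such draws. For fixed $J\subseteq Q$ we have $\Pr[J\subseteq M]=(1-|J|/K)^K\le e^{-|J|}$. By the binomial theorem,
$$\mathbb E\,(3/2)^{|M|}=\sum_{J\subseteq Q}2^{-|J|}\Pr[J\subseteq M]\le\Big(1+\frac1{2e}\Big)^K .$$
Now $\log(1+\frac1{2e})<0.1689$ and $0.45\log\frac32>0.1824$. So Markov's inequality gives $\Pr[|M|\ge0.45K]\le e^{-0.0135K}\le e^{-K/75}$. Sum over the $2K$ sets. ■

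## Appendix B. Proof of Theorem 1 (upper bound)

Fix the target and a cell $(s,g)$. Cut each training word into consecutive blocks, of length two in case (a) and three in case (b), ignoring any remainder. Let $B$ be the total number of blocks. Given all symbols before a block, its initial state $r$ is determined and its own symbols are independent and uniform. We give a lower bound $\rho$ on the conditional probability that the block reveals $(s,g)$.

*Case (a).* The word $(r^{-1}s,\,g)$ reveals the cell, so we may take $\rho=1/K^2$. Also $B=n\lfloor T/2\rfloor\ge(1-1/T)\,m/2$.

*Case (b).* Let the exceptional set consist of the tables that are not spread. Lemma 5 bounds its size. For a spread table, $\mathrm{Out}(r)\cap\mathrm{In}(s)$ contains at least $K/10$ states. Each such state $q$ gives a word $(a,b,g)$ with $\delta(r,a)=q$ and $\delta(q,b)=s$, and this word reveals the cell. Distinct states $q$ give distinct words, so we may take $\rho=(K/10)/K^3=1/(10K^2)$. Also $B=n\lfloor T/3\rfloor\ge m/5$, since $T\ge3$.

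In both cases $\rho B\ge2m/(CK^2)\ge2\log(K/\eta)$. By successive conditioning, all blocks miss the cell with probability at most $(1-\rho)^B\le(\eta/K)^2$. Summing over the $K^2$ cells, some cell is unseen with probability at most $\eta^2\le\eta$. If every cell is seen, then $V=\{\delta\}$. ■

## Appendix C. Proof of Theorem 2 (lower bound)

**The potential.** Fix $\delta\in\mathcal H$. At any time let $u_s$ be the number of unseen cells in row $s$. Let $Z_i$ be the value of
$$Z=\prod_{s\in Q}\frac1{u_s+1}$$
after $i$ observations, so that $Z_0=(K+1)^{-K}$.

Condition on the first $i$ observations. They determine the row $s$ of the next one, which is $s_0$ if a new word begins. If $u_s=0$, then $Z$ does not change. Otherwise the next symbol reveals a new cell with probability $u_s/K$, and this multiplies $Z$ by $1+1/u_s$. The mean factor is then $1+\frac{u_s}{K}\cdot\frac1{u_s}=1+\frac1K$. Hence $\mathbb E Z_{i+1}\le(1+1/K)\,\mathbb E Z_i$, and
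$$\mathbb E Z_m\le\frac{e^{m/K}}{(K+1)^K}.\tag{1}$$

**Counting consistent tables.** After all $m$ observations, let $v_g$ be the number of unseen cells in column $g$. That column has exactly $v_g!$ completions to a permutation. Counting the unseen cells in two ways gives $\sum_gv_g=\sum_su_s$. Since $v!\ge2^{v-1}$ and $2^u\ge u+1$ for all integers $u,v\ge0$,
$$|V|=\prod_g v_g!\ \ge\ 2^{-K}\prod_s2^{u_s}\ \ge\ \frac{2^{-K}}{Z_m}.\tag{2}$$
Together, (1) and (2) give $\mathbb E[1/|V|]\le2^K\,\mathbb EZ_m\le\beta$. The indicator of $V=\{\delta\}$ is at most $1/|V|$, so part (a) follows.

**Arbitrary learners.** Let $\delta$ be uniform on $\mathcal H$, and fix the symbols and the learner's coins. By induction on the observations, a table produces the same data as $\delta$ exactly when it lies in $V$. Given the data, $\delta$ is therefore uniform on $V$, and the learner's answer is correct with probability at most $1/|V|$. Averaging and applying part (a) proves part (b). The last two assertions follow by solving $\beta\ge p$ for $m$ and by substituting $m\le(1-\epsilon)K^2\log K$ into $\beta$. ■

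**Predictors in place of tables.** In a spread automaton every state is reachable from $s_0$ in two steps. A predictor that is correct on all words therefore determines the table: $\delta(s,g)$ is its output on $wg$, for any word $w$ on which it outputs $s$. By part (b), the probability that a random target is spread and is tracked exactly at all lengths is at most $\beta$. By Lemma 5, conditioning on being spread multiplies this bound by only $1+o(1)$. So the lower bound holds for exact tracking, on the same targets that Theorem 1(b) covers.

## Appendix D. Proof of Proposition 4

Suppose two rows are never observed. Exchanging them keeps every column a permutation and changes no seen cell. It does change the table, because the entries of a column are distinct. Hence $|V|\ge2$.

(a) With probability $K^{-K}$ every symbol fixes $s_0$. The other $K-1\ge2$ rows are then never observed.

(b) For $T=2$, only rows in $\{s_0\}\cup\mathrm{Out}(s_0)$ can be observed. If at most one row lies outside this set, then $\mathrm{Out}(s_0)$ contains some $K-2$ of the $K-1$ states other than $s_0$. There are $K-1$ ways to choose those states and $K!/2$ ways to assign them distinct symbols. For each choice, the assigned symbols send $s_0$ to their states with probability $K^{-(K-2)}$. The total probability is at most $K^3\,K!/K^K$, which tends to zero. ■

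## References

David Aldous and James Allen Fill. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.

Dana Angluin and Dongqu Chen. Learning a random DFA from uniform strings and state information. In *Algorithmic Learning Theory (ALT)*, 2015.

Anonymous. Structure, not size: The sample and parameter complexity of state tracking in selective state-space models. Manuscript, n.d.

Itai Benjamini, Ori Gurel-Gurevich, and Ben Morris. Linear cover time is exponentially unlikely. *Probability Theory and Related Fields*, 155, 2013. arXiv:1011.3118.

George Giapitzakis, Kimon Fountoulakis, Eshaan Nichani, and Jason D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115, 2025.

Daniel Hsu, Aryeh Kontorovich, and Csaba Szepesvári. Mixing time estimation in reversible Markov chains from a single sample path. In *Advances in Neural Information Processing Systems*, 2015. arXiv:1506.02903.

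Tom M. Mitchell. Generalization as search. *Artificial Intelligence*, 18(2):203–226, 1982.

Pranab Kumar Sen. Invariance principles for the coupon collector's problem: A martingale approach. *The Annals of Statistics*, 7(2):372–380, 1979.
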